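\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Population risk from sparse replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Linf}{L^\infty}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\Zrho}{\mathcal Z_\rho}
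\newcommand{\dup}{\mathsf D}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{abstract}
Kania showed that replication identities along the dyadic sample sizes force
coherent risk estimators to come from one population risk. We determine all
systems of replication identities with this property. Viewed as a graph on the
sample sizes, a system has it exactly when the sizes above every threshold
remain connected. No common refinement of the finite models is required, and
for infinite graphs the population risk and its dual set are recovered
uniquely. The same condition gives an extension theorem for lower
semicontinuous Schur-convex estimators with observations in a separable Banach
space. For a connected graph on sizes above $g$, we find the largest possible
distance to a population risk up to absolute constants: it is the spread of a
Bernoulli bet with probability of order $g^{-1/2}$. Finally, replication up to
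size $(1+o(1))n^2$ is necessary and sufficient to guarantee that the estimators
up to size $n$ extend exactly. The main tool is a rounding martingale that
represents products of non-commuting conditional expectations.
\end{abstract}
\maketitle

\section{Introduction}

A coherent risk estimator, or CRE, is a function of a profit-and-loss sample
that satisfies the axioms of \cite{ADEH}. The notion is due to Aichele,
Cialenco, Jelito and Pitera \cite{ACJP}, who described such functions at a
fixed sample size. Kania \cite{Kania} asked when CREs of different sizes are
restrictions of a single law-invariant coherent risk measure. His
reconstruction theorem \cite[Theorem~A]{Kania} treats the sizes
$1,2,4,8,\ldots$: it is enough that each estimator agree with the next on
duplicated samples. He also treats the case in which every replication identity
is imposed at every size \cite[Proposition~6.1]{Kania}.

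In both cases any two finite models embed in a third, where they can be
compared. This paper removes that assumption. We allow an arbitrary set of
sample sizes and an arbitrary collection of replication identities between
them, and we decide exactly when reconstruction is possible. We then dispense
with coherence, and give two sharp results on what finitely many identities
can certify.

Conventions are collected in Section~\ref{sec:prelim}. The underlying space is
$[0,1]$ with Lebesgue measure $\lambda$. With $I_{j,n}=((j-1)/n,j/n]$, put
\[
 S_nx=\sum_{j=1}^nx_j\ind_{I_{j,n}},\qquad
 A_nX=\left(n\int_{I_{j,n}}X\,d\lambda\right)_{j=1}^n,\qquad
 \E_n=S_nA_n.
\]
The empirical law of $x$ is denoted by $P_x$, and $\dup_kx$ is the vector in
which each coordinate of $x$ is repeated $k$ times in succession.

A \emph{replication graph} $\Gamma$ is an undirected graph on a non-empty set
$V\subseteq\{2,3,\ldots\}$, each edge of which joins an integer to one of its
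proper multiples. Size one is left out because its only CRE is $x\mapsto-x$.
A family $(R_n)_{n\in V}$ is \emph{$\Gamma$-consistent} if
\begin{equation}\label{eq:consistent}
 R_{kn}(\dup_kx)=R_n(x)\qquad\text{for every edge }\{n,kn\}\text{ and every }x.
\end{equation}
An \emph{extension} of the family is a functional $\rho$ with
$\rho(S_nx)=R_n(x)$ for all $n\in V$ and all $x$. Since $S_{kn}\dup_k=S_n$,
a family with an extension is $\Gamma$-consistent. We call $\Gamma$
\emph{tail-connected} if, for every integer $g\ge1$, the subgraph induced on
$V\cap(g,\infty)$ is connected or empty.

\begin{maintheorem}\label{thm:A}
For a replication graph $\Gamma$, the following are equivalent:
\begin{enumerate}
 \item $\Gamma$ is tail-connected;
 \item every $\Gamma$-consistent family of law-invariant CREs has a
       law-invariant coherent extension $\rho:\Linf[0,1]\to\R$;
 \item every $\Gamma$-consistent family of expected shortfalls
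       $R_n(x)=\ES_{\alpha_n}(P_x)$, $0<\alpha_n\le1$, has such an extension.
\end{enumerate}
Suppose that these conditions hold and $V$ is infinite. Then the extension
in \textup{(2)} is unique, has the Fatou property, and is given by
\begin{equation}\label{eq:limit}
 \rho(X)=\lim_{V\ni n\to\infty}R_n(A_nX)=\sup_{n\in V}R_n(A_nX).
\end{equation}
Let $D_n$ be the set of probability vectors $a\in\R^n$ with
$-a\cdot x\le R_n(x)$ for all $x$, and let $\mathcal C_n=\{nS_na:a\in D_n\}$.
The canonical dual set of $\rho$ satisfies
\begin{gather}
 \Zrho=\overline{\bigcup_{n\in V}\mathcal C_n}^{\,L^1}
 =\{Z\in L^1:n^{-1}A_nZ\in D_n\text{ for every }n\in V\},
 \label{eq:dual}\\
 D_n=\{n^{-1}A_nZ:Z\in\Zrho\}\qquad(n\in V).\label{eq:projection}
\end{gather}
If $m,n\in V$ and $m\mid n$, then $R_m(A_mX)\le R_n(A_nX)$ and
$\mathcal C_m\subseteq\mathcal C_n$.
\end{maintheorem}

Kania's two results are the cases of the path $2,4,8,\ldots$ and of the full
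divisibility graph. For a case of a different kind, compare only consecutive
sizes, at their product:
\begin{equation}\label{eq:consecutive}
 R_{n(n+1)}(\dup_{n+1}x)=R_n(x),\qquad
 R_{n(n+1)}(\dup_ny)=R_{n+1}(y)\qquad(n\ge2).
\end{equation}
This graph is tail-connected and has degree at most four. By
Theorem~\ref{thm:A}, law-invariant CREs satisfying \eqref{eq:consecutive}
come from one population risk, and so satisfy every other replication identity.
No manipulation of the identities alone can prove this.
Example~\ref{ex:var} gives value-at-risk estimators that satisfy
\eqref{eq:consecutive} and yet have $R_4(0,0,1,1)\ne R_2(0,1)$.
Corollary~\ref{cor:sets} translates Theorem~\ref{thm:A} into an arithmetic
description of the sets of sample sizes on which agreement at common empirical
laws is sufficient.

The only consequences of coherence needed for the construction are
semicontinuity and aversion to spreads. Let $W$ be a separable Banach space and
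let $L^1(W)$ be the Bochner space over $[0,1]$. A map
$R:W^n\to(-\infty,\infty]$ is \emph{Schur convex} if $R(Tx)\le R(x)$ for every
doubly stochastic matrix $T$. By Birkhoff's theorem, this holds for every
permutation-invariant quasiconvex map. A functional $\rho$ is \emph{dilatation
monotone} if $\rho(\E[X\mid\mathcal G])\le\rho(X)$ for every $X$ and every
sub-$\sigma$-algebra $\mathcal G$.

\begin{maintheorem}\label{thm:B}
Let $\Gamma$ be an infinite tail-connected replication graph, and let
$R_n:W^n\to(-\infty,\infty]$, $n\in V$, be a $\Gamma$-consistent family of
lower semicontinuous Schur-convex maps. The family has exactly one extension
$\rho:L^1(W)\to(-\infty,\infty]$ that is norm lower semicontinuous and
dilatation monotone. This extension is law invariant and is given by
\eqref{eq:limit}. It is convex, or quasiconvex, whenever all the $R_n$ are.

For every graph that is not tail-connected, the existence assertion fails
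already with $W=\R$.
\end{maintheorem}

Even on the dyadic path, Theorem~\ref{thm:B} adds convex, quasiconvex and
multivariate estimators to the coherent ones of \cite{Kania}. The extension
theorems of Filipovi\'c and Svindland \cite{FilipovicSvindland} and of Rahsepar
and Xanthos \cite[Theorem~4]{RX} start from one functional that is already
defined, and dilatation monotone, on all simple random variables. The supremum
in \eqref{eq:limit} is analogous to the formula in \cite{RX}; in our setting,
the comparison between different partitions is what has to be proved.

Comparing two sizes by replicating both to a common multiple is a classical
device in inequality measurement; see Dasgupta, Sen and Starrett \cite{DSS}.
Common multiples are also available in the work of Cavagnari, Savar\'e and
Sodini \cite{CSS} on compatible particle systems and of Levin and
Chandrasekaran \cite{LC} on any-dimensional polynomials. We replace this device
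by transport along a path in $\Gamma$. Each step of the path averages the
position. The individual errors, of order $1/n$, need not be summable.
They turn out to be martingale increments, so that only $\sum n^{-2}$ matters.

The same mechanism measures what is lost when $\Gamma$ is merely connected.
Define the \emph{defect} of a family $(R_n)_{n\in V}$ of law-invariant CREs as
\[
 \inf_\rho\ \sup_{n\in V}\ \sup_{x\in[0,1]^n}|R_n(x)-\rho(P_x)|,
\]
where $\rho$ ranges over all law-invariant coherent risk measures. Fix such a
risk measure $\eta$, to serve as an upper bound for the estimators. Let
$\delta_\eta(g)$ be the supremum of the defect over all connected replication
graphs with $V\subseteq(g,\infty)$ and all $\Gamma$-consistent families with
$R_n(x)\le\eta(P_x)$ for every $n$ and $x$. The \emph{Bernoulli spread} of
$\eta$ is
\[
 s_\eta(t)=\eta(\ind_A)+\eta(-\ind_A),\qquad\lambda(A)=t.
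\]

\begin{maintheorem}\label{thm:C}
For every law-invariant coherent risk measure $\eta$ and every integer $g\ge1$,
\begin{equation}\label{eq:defect}
 \frac1{1312}\,s_\eta\!\left(\frac1{4\sqrt g}\right)
 \le\delta_\eta(g)\le s_\eta\!\left(\frac1{4\sqrt g}\right).
\end{equation}
The lower bound holds already for finite paths and comonotonically additive
estimators.
\end{maintheorem}

The upper bound does not depend on the number of vertices or on the diameter
of the graph. For $\eta=\ES_\alpha$ with $0<\alpha<1$, it equals
$1/(4\alpha\sqrt g)$ when $g$ is large. In general, $\delta_\eta(g)\to0$ if and
only if $\eta(-\ind_{(0,t]})\to0$ as $t\downarrow0$. This is the condition shown
in \cite[Theorems~B and~C]{Kania} to characterise the Lebesgue property and
uniform estimability. Theorem~\ref{thm:A} needs no such condition. We have not
optimised the constant in the lower bound.

Our last result concerns exact extension from finitely many sizes, a question
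analogous to finite extendibility for exchangeable sequences \cite{DF}.
Let $H(n)$ be the least integer $H\ge n$ with the following property: whenever
law-invariant CREs $R_2,\ldots,R_H$ satisfy all replication identities among
these sizes, the subfamily $R_2,\ldots,R_n$ has a law-invariant coherent
extension.

\begin{maintheorem}\label{thm:D}
Let $n\ge3$, and let $p$ be the largest prime smaller than $n$. Then
\[
 p(p+1)\le H(n)\le n(n-1).
\]
In particular, $H(n)=n(n-1)$ when $n-1$ is prime, and $H(n)\sim n^2$.
\end{maintheorem}

By comparison, the smallest model refining all the sizes up to $n$ has
$\operatorname{lcm}(2,\ldots,n)=e^{(1+o(1))n}$ scenarios.

Section~\ref{sec:prelim} recalls the representation results that we use, and
Section~\ref{sec:paths} develops the rounding martingale.
Theorems~\ref{thm:A} and~\ref{thm:B} are proved in
Section~\ref{sec:reconstruction}, Theorem~\ref{thm:C} in
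Section~\ref{sec:defect}, and Theorem~\ref{thm:D} in Section~\ref{sec:horizon}.
Section~\ref{sec:examples} contains the arithmetic criterion and the
value-at-risk example.

\section{Preliminaries}\label{sec:prelim}

\subsection{Risk measures and estimators}

Gains are counted positively. A real functional $\rho$ on $\Linf=\Linf[0,1]$
is \emph{coherent} if it is non-increasing, positively homogeneous and
subadditive, and $\rho(X+b)=\rho(X)-b$ for constants $b$. A CRE is a functional
on $\R^n$ with the same four properties; it is convex and $1$-Lipschitz in the
maximum norm. Law invariance means dependence on the distribution alone, which
on $\R^n$ is permutation invariance. For law-invariant $\rho$, we write
$\rho(P)$ for its value at a position with law $P$.

Every law-invariant coherent $\rho$ on $\Linf[0,1]$ has the \emph{Fatou
property} \cite[Theorem~2.2]{JST}: if $X_k\to X$ almost surely and the sequence
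is uniformly bounded, then $\rho(X)\le\liminf_k\rho(X_k)$. Its \emph{canonical
dual set} is the norm-closed set
\[
 \Zrho=\{Z\in L^1_+:\E Z=1,\ \E[-XZ]\le\rho(X)\text{ for all }X\in\Linf\}.
\]

\subsection{Quantiles and distortions}

Let $q_X$ be the lower quantile function of $X$, and put $q_x=q_{S_nx}$ for
$x\in\R^n$. In this paper a \emph{distortion} is a continuous, concave,
non-decreasing function $h$ on $[0,1]$ with finitely many affine pieces and
with $h(0)=0$, $h(1)=1$. Set
\[
 \rho_h(X)=-\int_0^1q_X(v)h'(v)\,dv.
\]
The choice $h(t)=\min\{t/\alpha,1\}$ gives $\ES_\alpha$. Every $\rho_h$ is a
finite mixture of expected shortfalls, and is therefore law invariant, coherent
and comonotonically additive \cite{Acerbi}.

Let $x_{1:n}\le\cdots\le x_{n:n}$ be the order statistics of $x$, with spacings
$w_j=x_{j+1:n}-x_{j:n}$. Then
\begin{equation}\label{eq:spacings}
 q_x=x_{n:n}-\sum_{j=1}^{n-1}w_j\ind_{(0,j/n]},\qquad
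 \rho_h(P_x)=-x_{n:n}+\sum_{j=1}^{n-1}w_jh(j/n).
\end{equation}
In particular, $\ES_\alpha(P_x)=-\min_jx_j$ when $\alpha\le1/n$.

We use the following representation from \cite{ACJP}; see also
\cite[Lemma~2.5]{Kania}. For every law-invariant CRE $R_n$ there is a set
$\mathcal H_n$ of distortions, each affine on every $I_{j,n}$, such that
$R_n(x)=\max_{h\in\mathcal H_n}\rho_h(P_x)$ for all $x$. The decreasing
order-statistic weights of those papers are the increments
$h(j/n)-h((j-1)/n)$. Since $h'$ is constant on each cell and $\E_nq_X$ is
non-decreasing,
\begin{equation}\label{eq:one-size}
 \rho_n(X):=R_n(A_nq_X)=\max_{h\in\mathcal H_n}\rho_h(X).
\end{equation}
Thus $\rho_n$ is a law-invariant coherent extension of the single
estimator $R_n$.

\subsection{Conditional averages}

The next lemma is standard; compare \cite[Lemma~2.7]{Kania} and
\cite[Corollary~6]{RX}.

\begin{lemma}\label{lem:dilatation}
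Let $\eta$ be law invariant and coherent, and let $X\in\Linf$. For every finite
partition $\pi$ of $[0,1]$ into intervals, $\eta(\E[X\mid\pi])\le\eta(X)$.
Moreover, $\eta(\E_nX)\to\eta(X)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The set $\{Y:\|Y\|_\infty\le\|X\|_\infty,\ \eta(Y)\le\eta(X)\}$ is convex, and
it is closed in $L^1$ by the Fatou property. Let $\sigma_s$ rotate each interval
of $\pi$ by the fraction $s$ of its length. The set contains every
$X\circ\sigma_s$, and hence the Bochner integral
$\int_0^1X\circ\sigma_s\,ds=\E[X\mid\pi]$. Next, $\E_nX\to X$ in $L^1$ with a
uniform bound. The Fatou property, applied along almost surely convergent
subsequences, gives $\eta(X)\le\liminf_n\eta(\E_nX)$. Together with the first
assertion, this proves the second.
\end{proof}

\begin{proposition}\label{prop:pairwise}
A family $(R_n)_{n\in V}$ of law-invariant CREs has a law-invariant coherent
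extension if and only if
\begin{equation}\label{eq:pairwise}
 R_m(A_mq_x)\le R_n(x)\qquad(m,n\in V,\ x\in\R^n).
\end{equation}
\end{proposition}

\begin{proof}
If $\rho$ is such an extension, Lemma~\ref{lem:dilatation} gives
$R_m(A_mq_x)=\rho(\E_mq_x)\le\rho(q_x)=R_n(x)$. Conversely,
$\rho=\sup_{m\in V}\rho_m$ is finite, law invariant and coherent. Under
\eqref{eq:pairwise}, its value at $S_nx$ is $\rho_n(S_nx)=R_n(x)$.
\end{proof}

\section{Averaging along paths}\label{sec:paths}

\subsection{The rounding martingale}

Write $t\in[0,1]$ as $(j+\theta)/n$ with $j$ an integer and $0\le\theta<1$.
To \emph{round $t$ at size $n$} is to replace it by $(j+1)/n$ with probability
$\theta$ and by $j/n$ otherwise. The result has mean $t$ and variance
$\theta(1-\theta)/n^2$. Given sizes $n_1,\ldots,n_k$, set $M_0=t$ and obtain
$M_i$ by rounding $M_{i-1}$ at size $n_i$, using fresh randomness. We call
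$(M_i)$ the \emph{rounding martingale} started at $t$, and write $\EE$ and $\PP$
for expectation and probability with respect to this auxiliary randomness.

The martingale structure of stochastic rounding errors is familiar in numerical
analysis \cite{CHM}. Here it describes a deterministic product of conditional
expectations.

\begin{lemma}\label{lem:rounding}
For all sizes $n_1,\ldots,n_k$ and all $t\in[0,1]$,
\begin{equation}\label{eq:product}
 \E_{n_k}\cdots\E_{n_1}\ind_{(0,t]}=\EE\,\ind_{(0,M_k]}.
\end{equation}
If the sizes are distinct and larger than an integer $g\ge1$, then
\begin{equation}\label{eq:displacement}
 \EE|M_k-t|\le\frac1{2\sqrt g}.
\end{equation}
Consequently, for every $X\in L^1(W)$,
\begin{equation}\label{eq:uniform}
 \lim_{g\to\infty}\ \sup\bigl\{\|\E_{n_k}\cdots\E_{n_1}X-X\|_1:
 k\ge1,\ n_1,\ldots,n_k>g\text{ distinct}\bigr\}=0.
\end{equation}
\end{lemma}

\begin{proof}
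For $t=(j+\theta)/n$ we have
$\E_n\ind_{(0,t]}=(1-\theta)\ind_{(0,j/n]}+\theta\ind_{(0,(j+1)/n]}$.
This is \eqref{eq:product} for one step. The general case follows by linearity
and induction. Martingale increments are orthogonal, so for distinct sizes
larger than $g$,
\[
 \EE(M_k-t)^2\le\sum_{i=1}^k\frac1{4n_i^2}
 \le\sum_{n>g}\frac1{4n^2}\le\frac1{4g}.
\]
This proves \eqref{eq:displacement}. As
$\|\EE\ind_{(0,M_k]}-\ind_{(0,t]}\|_1\le\EE|M_k-t|$, we obtain
\eqref{eq:uniform} for $X=w\ind_{(0,t]}$ with $w\in W$. These functions span a
dense subspace of $L^1(W)$, and every product in \eqref{eq:uniform} is a linear
contraction. The assertion therefore extends to all $X$.
\end{proof}

\begin{remark}
Distinctness of the sizes cannot be omitted. The operators $\E_n$ and $\E_{n+1}$
have only constants as common fixed points, so $(\E_{n+1}\E_n)^kX\to\E X$
however large $n$ is. For the sizes $n+1,n+2,\ldots$ and the starting point
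$j/n$, the rounding martingale is the proportion of one colour in P\'olya's urn.
\end{remark}

\subsection{Comparison of estimators}

\begin{lemma}\label{lem:path}
Let $(R_n)_{n\in V}$ be a $\Gamma$-consistent family of Schur-convex maps, and
let $n_1,\ldots,n_k$ be a path in $\Gamma$. For $X\in L^1(W)$ and
$Y=\E_{n_k}\cdots\E_{n_1}X$,
\[
 R_{n_k}(A_{n_k}Y)\le R_{n_1}(A_{n_1}X).
\]
\end{lemma}

\begin{proof}
Since $A_n\E_n=A_n$, it suffices by induction to prove that
$R_m(A_mS_ny)\le R_n(y)$ for adjacent $m,n$ and $y\in W^n$. If $m=dn$, then
$A_mS_ny=\dup_dy$, and \eqref{eq:consistent} gives equality. If $n=dm$, then
$\dup_dA_mS_ny=Ty$, where the doubly stochastic matrix $T$ averages consecutive
blocks of length $d$. Hence $R_m(A_mS_ny)=R_n(Ty)\le R_n(y)$.
\end{proof}

Say that $\ell$ lies \emph{above} $m$ if there is an increasing path, possibly
trivial, from $m$ to $\ell$ in $\Gamma$. In that case $m\mid\ell$, and for a
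family as in Lemma~\ref{lem:path},
\begin{equation}\label{eq:above}
 R_\ell(\dup_{\ell/m}x)=R_m(x),\qquad R_m(A_mY)\le R_\ell(A_\ell Y)
 \qquad(x\in W^m,\ Y\in L^1(W)).
\end{equation}
The equality comes from iterating \eqref{eq:consistent}. The inequality is
Lemma~\ref{lem:path} for the reversed path, since $A_m\E_n=A_m$ when $m\mid n$.

\begin{lemma}\label{lem:ray}
Let $\Gamma$ be tail-connected. If $V$ is infinite, every vertex has arbitrarily
large vertices above it. If $V$ is finite, $\max V$ lies above every vertex.
\end{lemma}

\begin{proof}
Let $m\in V$ not be the largest vertex. The subgraph on $V\cap(m-1,\infty)$ is
connected and has at least two vertices, so $m$ has a larger neighbour.
Iterating this observation proves both claims.
\end{proof}

\section{Reconstruction on a replication graph}\label{sec:reconstruction}

\subsection{The obstruction}

Two expected shortfalls suffice to detect a disconnected tail.

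\begin{lemma}\label{lem:obstruction}
Let $g\ge1$ be an integer, and let $C\subseteq V\cap(g,\infty)$ be such that
every neighbour of a vertex of $C$ either belongs to $C$ or is at most $g$.
Suppose that $a\in C$, $b\in V\setminus C$ and $a<b$. Put
\[
 R_n(x)=\ES_{\alpha_n}(P_x),\qquad
 \alpha_n=\begin{cases}1/n,&n\in C,\\1/g,&n\in V\setminus C.\end{cases}
\]
This family is $\Gamma$-consistent, but every common extension $\rho$ of $R_a$
and $R_b$ satisfies $\rho(\E_aX)>\rho(X)$ for $X=-\ind_{(0,1/b]}$.
\end{lemma}

\begin{proof}
If $n\in C$ or $n\le g$, then $R_n(x)=-\min_jx_j$. An edge that meets $C$
therefore carries this estimator at both ends. Every other edge carries
$\ES_{1/g}$ at both ends. This proves consistency. With $e_1$ the first
coordinate vector, $X=S_b(-e_1)$ and $\E_aX=S_a(-(a/b)e_1)$. Hence
$\rho(X)=g/b$, whereas $\rho(\E_aX)=a/b>g/b$.
\end{proof}

If the subgraph on $V\cap(g,\infty)$ is disconnected, the lemma applies with
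$a$ its least vertex, $C$ the component of $a$, and $b$ any vertex of another
component.

\subsection{Extension without coherence}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The final assertion has just been proved. For the others, define
$\rho(X)=\sup_{n\in V}R_n(A_nX)$. Each $A_n$ is linear and continuous. Thus
$\rho$ is lower semicontinuous, and it inherits convexity or quasiconvexity from
the $R_n$.

\emph{The supremum is a limit.} Fix $X\in L^1(W)$ and $m\in V$. For each
$n\in V$, Lemma~\ref{lem:ray} provides a vertex $\ell\ge n$ above $m$.
By tail-connectedness there is a path $n=n_1,\ldots,n_k=\ell$ whose vertices are
distinct and at least $n$. Put $Y_n=\E_{n_k}\cdots\E_{n_1}X$. By
\eqref{eq:above} and Lemma~\ref{lem:path},
\[
 R_m(A_mY_n)\le R_\ell(A_\ell Y_n)\le R_n(A_nX).
\]
By \eqref{eq:uniform}, $Y_n\to X$ in $L^1(W)$ as $n\to\infty$ in $V$, whatever
the lengths of the paths. Lower semicontinuity of the single map $R_m$ now gives
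\[
 R_m(A_mX)\le\liminf_{V\ni n\to\infty}R_n(A_nX).
\]
Taking the supremum over $m$ proves \eqref{eq:limit}.

\emph{The restrictions.} Let $X=S_mx$. For every $\ell$ above $m$ we have
$A_\ell X=\dup_{\ell/m}x$, so $R_\ell(A_\ell X)=R_m(x)$. Evaluating the limit in
\eqref{eq:limit} along these $\ell$ gives $\rho(S_mx)=R_m(x)$.

\emph{Law invariance and dilatation monotonicity.} Both follow once we show that
$\rho(X)\le\rho(Y)$ whenever $X$ has the same law as $U=\E[Y\mid\mathcal G]$.
Fix $m\in V$. Choose Borel functions $f_1,\ldots,f_m:W\to[0,1]$ with sum one
such that $f_i(X)=\E[\ind_{I_{i,m}}\mid X]$, and put $\varphi_i=f_i(U)$.
Then $\sum_i\varphi_i=1$, $\E\varphi_i=1/m$, and
\[
 m\E[\varphi_iY]=m\E[f_i(U)U]=m\E[f_i(X)X]=(A_mX)_i.
\]
For $\ell$ above $m$, define $z^\ell\in W^m$ by
\[
 z_i^\ell=m\E[\varphi_i\,\E_\ell Y]
 =\sum_{j=1}^\ell\left(m\int_{I_{j,\ell}}\varphi_i\,d\lambda\right)(A_\ell Y)_j.
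\]
The coefficients form a non-negative $m\times\ell$ matrix with row sums $1$ and
column sums $m/\ell$. Repeating each row $\ell/m$ times produces a doubly
stochastic matrix $T$ with $\dup_{\ell/m}z^\ell=TA_\ell Y$. Therefore
\[
 R_m(z^\ell)=R_\ell(TA_\ell Y)\le R_\ell(A_\ell Y)\le\rho(Y).
\]
As $\ell\to\infty$ we have $\E_\ell Y\to Y$, and so $z^\ell\to A_mX$. Lower
semicontinuity gives $R_m(A_mX)\le\rho(Y)$. Since $m$ was arbitrary,
$\rho(X)\le\rho(Y)$.

\emph{Uniqueness.} If $\eta$ is a lower semicontinuous dilatation-monotone
extension, then
\[
 \eta(X)\le\liminf_n\eta(\E_nX)\le\limsup_n\eta(\E_nX)\le\eta(X).
\]
For $n\in V$ we have $\eta(\E_nX)=R_n(A_nX)$, so $\eta=\rho$.
\end{proof}

\subsection{The coherent case and its dual set}

\begin{proof}[Proof of Theorem~\ref{thm:A}: the extension]
Clearly (2) implies (3). Lemmas~\ref{lem:obstruction} and~\ref{lem:dilatation}
show that (3) implies (1). Assume (1), and let $(R_n)_{n\in V}$ be as in (2).
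Each $R_n$ is continuous, convex and permutation invariant, hence Schur convex.

If $V$ is finite, put $\ell=\max V$. By Lemma~\ref{lem:ray} and
\eqref{eq:above}, the risk measure $\rho_\ell$ of \eqref{eq:one-size} extends
the whole family.

If $V$ is infinite, restrict the functional of Theorem~\ref{thm:B} to $\Linf$.
It is a law-invariant extension satisfying \eqref{eq:limit}. It is finite and
coherent, being the supremum of the coherent maps $X\mapsto R_n(A_nX)$. Lower
semicontinuity in $L^1$ implies the Fatou property. By
Lemma~\ref{lem:dilatation}, every law-invariant coherent extension is given by
the limit in \eqref{eq:limit}, which proves uniqueness. If $m\mid n$, the same
lemma gives $R_m(A_mX)=\rho(\E_m\E_nX)\le\rho(\E_nX)=R_n(A_nX)$.
\end{proof}

Once \eqref{eq:limit} is known, the duality argument of
\cite[Section~3.3]{Kania} applies without nested partitions.

\begin{proof}[Proof of Theorem~\ref{thm:A}: the dual assertions]
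If $Z=nS_na$ with $a\in D_n$, then
\[
 \E[-XZ]=-a\cdot A_nX\le R_n(A_nX)\le\rho(X)\qquad(X\in\Linf).
\]
Hence the closure of $\bigcup_n\mathcal C_n$ lies in $\Zrho$. If $Z\in\Zrho$,
testing against $X=S_nx$ shows that $n^{-1}A_nZ\in D_n$ for every $n\in V$.
If $Z\in L^1$ has the latter property, then $\E_nZ\in\mathcal C_n$, and
$\E_nZ\to Z$ in $L^1$ along $V$. These three inclusions prove \eqref{eq:dual}.
Every $a\in D_n$ equals $n^{-1}A_nZ$ for $Z=nS_na\in\Zrho$, which gives
\eqref{eq:projection}. Finally, if $m\mid n$ and $Z\in\mathcal C_m$, then
$Z=\E_nZ\in\mathcal C_n$.
\end{proof}

\begin{remark}
For convex estimators, penalties take the place of dual sets. In
Theorem~\ref{thm:B} with $W=\R$, put $R_n^*(a)=\sup_x\{-a\cdot x-R_n(x)\}$.
Then, for $Z\in L^1$,
\[
 \sup_{X\in\Linf}\{\E[-XZ]-\rho(X)\}=\lim_{V\ni n\to\infty}R_n^*(n^{-1}A_nZ).
\]
Indeed, each term on the right is the supremum on the left restricted to the
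range of $S_n$. It is also at least $\E[-X\,\E_nZ]-R_n(A_nX)$ for every bounded
$X$, and this tends to $\E[-XZ]-\rho(X)$.
\end{remark}

\section{The order of the defect}\label{sec:defect}

Fix $\eta$ and $g$ as in Theorem~\ref{thm:C}, and put
\[
 u=\frac1{4\sqrt g},\qquad c(t)=\eta(-\ind_{(0,t]}),\qquad
 K(y,t)=\min\{y,t\}-yt.
\]
Cash additivity gives $s_\eta(u)=c(u)+c(1-u)-1$. Monotonicity and
Lemma~\ref{lem:dilatation} give $t\le c(t)\le1$.

\subsection{The upper bound}

\begin{lemma}\label{lem:jensen}
Let $h$ be a distortion, and let $M$ be a random variable in $[0,1]$ with mean
$t$ and $\EE|M-t|\le2u$. Then $h(t)-\EE h(M)\le h(u)+h(1-u)-1$.
\end{lemma}

\begin{proof}
Write $h(y)=y+\sum_j\beta_jK(y,t_j)$, where the $t_j$ are the break points of
$h$ and $\beta_j\ge0$ is the drop in slope at $t_j$. Since $M$ has mean $t$,
\[
 K(t,t_j)-\EE K(M,t_j)=\min\{t,t_j\}-\EE\min\{M,t_j\}\le\EE(t-M)_+\le u.
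\]
The left side is also at most $K(t,t_j)\le\min\{t_j,1-t_j\}$. As $u\le1/2$,
\[
 \min\{u,t_j,1-t_j\}=K(u,t_j)+K(1-u,t_j).
\]
Multiply by $\beta_j$ and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}: the upper bound]
Take a graph and a family as in the definition of $\delta_\eta(g)$, and put
$\rho=\sup_{m\in V}\rho_m$. This is a law-invariant coherent risk measure.
Fix $n\in V$ and $x\in[0,1]^n$. Then $\rho(P_x)\ge\rho_n(P_x)=R_n(x)$.

For the reverse estimate, let $m\in V$ and $h\in\mathcal H_m$. By
\eqref{eq:one-size}, the bound on $R_m$ and Lemma~\ref{lem:dilatation},
\[
 h(t)\le R_m(-A_m\ind_{(0,t]})\le\eta(-\E_m\ind_{(0,t]})\le c(t).
\]
Choose a path $n=n_1,\ldots,n_k=m$ with distinct vertices. Let $M^{(j)}$ be the
final value of the rounding martingale started at $j/n$. By
\eqref{eq:spacings} and \eqref{eq:product},
\[
 Y:=\E_{n_k}\cdots\E_{n_1}q_x
 =x_{n:n}-\sum_{j=1}^{n-1}w_j\,\EE\ind_{(0,M^{(j)}]}.
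\]
This function is non-decreasing, so it is its own quantile function.
Equation~\eqref{eq:one-size} and Lemma~\ref{lem:path} give
\[
 -x_{n:n}+\sum_{j=1}^{n-1}w_j\,\EE h(M^{(j)})
 =\rho_h(Y)\le R_m(A_mY)\le R_n(x).
\]
Subtract this from the formula for $\rho_h(P_x)$ in \eqref{eq:spacings}.
Since $\sum_jw_j\le1$, estimate \eqref{eq:displacement} and
Lemma~\ref{lem:jensen} yield
\[
 \rho_h(P_x)-R_n(x)\le h(u)+h(1-u)-1\le s_\eta(u).
\]
Taking the supremum over $h$ and $m$ proves that
$0\le\rho(P_x)-R_n(x)\le s_\eta(u)$.
\end{proof}

\subsection{The lower bound}

We need \eqref{eq:displacement} to be sharp at distance of order $g^{-1/2}$ from
an endpoint. Consecutive sizes do not achieve this, because the variance of
P\'olya's urn carries the factor $t(1-t)$. We select the sizes at random instead.

\begin{lemma}\label{lem:spreading}
Let $r\ge2$ be an even integer and let $t\in\{1/r,1-1/r\}$. There are distinct
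integers $n_1,\ldots,n_k\in(r^2,2r^2]$ for which the rounding martingale started
at $t$ satisfies
\[
 \EE(t-M_k)_+\ge\frac1{328r}.
\]
\end{lemma}

\begin{proof}
The left side equals $\frac12\EE|M_k-t|$, and rounding commutes in law with
$y\mapsto1-y$. We may therefore take $t=1/r$. Split the integers in
$(r^2,2r^2]$ into $r$ blocks of $r$ consecutive integers, and split each block
into pairs $\{a,a+r/2\}$. This gives $k=r^2/2$ disjoint pairs. Choose $n_i$
uniformly from the $i$th pair, independently of everything before step $i$.
Then $(M_i)$ is a martingale for the filtration that reveals one size and one
rounding at each step.

Suppose that $|y-t|\le1/(2r)$. Then $ry/2\in[1/4,3/4]$, so at least one of $ay$
and $(a+r/2)y$ is at distance at least $1/8$ from the integers. For that size,
$\theta(1-\theta)\ge7/64$. Thus, on the event $|M_{i-1}-t|\le1/(2r)$, the
conditional variance of the $i$th increment is at least
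\[
 \frac12\cdot\frac7{64}\cdot\frac1{4r^4}\ge\frac1{80r^4}.
\]
Let $\tau$ be the first $i$ with $|M_i-t|>1/(2r)$, or $k$ if there is none, and
put $v=\EE(M_\tau-t)^2$. Summing the conditional variances, and separately using
the definition of $\tau$, we obtain
\[
 v\ge\frac{k\,\PP(\tau=k)}{80r^4}=\frac{\PP(\tau=k)}{160r^2},
 \qquad v\ge\frac{\PP(\tau<k)}{4r^2}.
\]
Hence $164r^2v\ge1$. Each increment has modulus at most $r^{-2}\le1/(2r)$, so
$|M_\tau-t|\le1/r$. Optional stopping for the submartingale $|M_i-t|$ gives
\[
 \EE|M_k-t|\ge\EE|M_\tau-t|\ge rv\ge\frac1{164r}.
\]
This is an average over the choices of $n_1,\ldots,n_k$, so at least one choice
satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}: the lower bound]
For $0<t<1$, define
\[
 h^t(y)=y+\beta(t)K(y,t),\qquad\beta(t)=\frac{c(t)-t}{t(1-t)}.
\]
This is the distortion that is affine on either side of $t$ and has
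$h^t(t)=c(t)$. For $X\in\Linf$, the conditional expectation of $q_X$ on the
partition $\{(0,t],(t,1]\}$ has the form $b-w\ind_{(0,t]}$ with $w\ge0$.
By Lemma~\ref{lem:dilatation},
\begin{equation}\label{eq:tent}
 \rho_{h^t}(X)=-b+wc(t)=\eta(b-w\ind_{(0,t]})\le\eta(X).
\end{equation}
In particular, $h^t\le c$.

Let $r$ be the least even integer with $r\ge\sqrt g$. Then
$r<\sqrt g+2\le3\sqrt g$, so $u<1/r\le1/2$. Evaluating $h^u\le c$ at $1/r$ and
$h^{1-u}\le c$ at $1-1/r$ gives
\[
 \beta(1/r)\ge r\,\frac{c(u)-u}{1-u},\qquad
 \beta(1-1/r)\ge r\,\frac{c(1-u)-(1-u)}{1-u}.
\]
The numerators are non-negative and sum to $s_\eta(u)$. We can therefore fix
$t\in\{1/r,1-1/r\}$ with $\beta(t)\ge rs_\eta(u)/2$.

Take $n_1,\ldots,n_k$ from Lemma~\ref{lem:spreading}, and put
$\ell_i=(i+1)rn_1\cdots n_k$ for $0\le i\le k$. Let $\Gamma$ be the path
\[
 \ell_0,\ n_1,\ \ell_1,\ n_2,\ \ldots,\ n_k,\ \ell_k.
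\]
Its vertices are distinct and exceed $r^2\ge g$. Set $h_k=h^t$ and, for
$i=k,\ldots,1$, let $h_{i-1}$ be the linear interpolant of $h_i$ at the multiples
of $1/n_i$. These are distortions, and $h_{i-1}\le h_i$ by concavity. At the
sizes $n_i$ and $\ell_i$, use the estimator $x\mapsto\rho_{h_i}(P_x)$.

Since $h_{i-1}$ and $h_i$ agree at the multiples of $1/n_i$, formula
\eqref{eq:spacings} shows that the family is $\Gamma$-consistent. The same
formula and \eqref{eq:tent} show that it is bounded above by $\eta$. The value
$h_{i-1}(y)$ is the mean of $h_i$ at the rounding of $y$ at size $n_i$, so
$h_0(t)=\EE h_k(M_k)$. Consequently,
\[
 h_k(t)-h_0(t)=\beta(t)\,\EE(t-M_k)_+\ge\frac{s_\eta(u)}{656}.
\]
Both $\ell_0$ and $\ell_k$ are divisible by $r$. The law with mass $t$ at $0$
and mass $1-t$ at $1$ is thus an empirical law at both sizes. The two estimators
assign it the values $h_0(t)-1$ and $h_k(t)-1$. Any law-invariant functional
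misses one of them by at least $s_\eta(u)/1312$.
\end{proof}

\section{Finite horizons}\label{sec:horizon}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
Let $\Gamma$ be the full divisibility graph on $\{2,\ldots,H\}$. Suppose first
that $H=n(n-1)$. For distinct $a,b\in\{2,\ldots,n\}$, the sequence $b,ab,a$ is a
path in $\Gamma$. If $x\in\R^b$, then $q_x$ is fixed by $\E_b$ and $\E_{ab}$,
so Lemma~\ref{lem:path} gives $R_a(A_aq_x)\le R_b(x)$. For $a=b$ this holds with
equality. By Proposition~\ref{prop:pairwise}, the estimators $R_2,\ldots,R_n$
have a law-invariant coherent extension.

Now let $n\le H<p(p+1)$, and let $C$ consist of the multiples of $p$ up to $H$.
Each has the form $jp$ with $j\le p$. A neighbour of $jp$ outside $C$ divides
$j$ and is not divisible by $p$, so it is at most $p-1$. Apply
Lemma~\ref{lem:obstruction} with $g=p-1$, $a=p$ and $b=p+1\le n$. It gives a
$\Gamma$-consistent family in which, by Lemma~\ref{lem:dilatation}, $R_p$ and
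$R_{p+1}$ have no common law-invariant coherent extension. Hence
$H(n)\ge p(p+1)$. The prime number theorem gives $p\sim n$.
\end{proof}

\section{Consequences and examples}\label{sec:examples}

\subsection{Prescribed sets of sample sizes}

Call a family $(R_n)_{n\in N}$ \emph{compatible} if $R_m(x)=R_n(y)$ whenever
$m,n\in N$ and $P_x=P_y$. This condition is meaningful even when no member of
$N$ divides another.

\begin{corollary}\label{cor:sets}
For a non-empty set $N\subseteq\{2,3,\ldots\}$, the following are equivalent:
\begin{enumerate}
 \item every compatible family $(R_n)_{n\in N}$ of law-invariant CREs has a
       law-invariant coherent extension;
 \item for all $m<n$ in $N$, there are $m=n_0,n_1,\ldots,n_k=n$ in $N$ with
       $\gcd(n_{i-1},n_i)\ge m$ for $1\le i\le k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Gamma$ be the full divisibility graph on the set $V$ of divisors $d\ge2$
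of members of $N$. A compatible family on $N$ is the restriction of a
$\Gamma$-consistent family: put $R_d=R_n\circ\dup_{n/d}$ for any $n\in N$
divisible by $d$. Conversely, a $\Gamma$-consistent family is compatible.
Indeed, a common empirical law at sizes $m$ and $n$ has masses that are
multiples of $1/\gcd(m,n)$. It is therefore either a point mass or an empirical
law at the size $\gcd(m,n)\in V$. The corresponding families on $N$ and on $V$
have the same extensions. By Theorem~\ref{thm:A}, (1) is equivalent to
tail-connectedness of $\Gamma$.

Suppose that $\Gamma$ is tail-connected and $m<n$ belong to $N$. Join them by a
path in $V\cap[m,\infty)$, and replace each interior vertex by a multiple in $N$.
The result is a chain as in (2). Conversely, assume (2) and let $d,d'\in V$
exceed $g$. Choose multiples of $d$ and $d'$ in $N$. If they differ, join them
by a chain from (2) and insert the greatest common divisors of consecutive
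terms. In either case $d$ and $d'$ are connected within $V\cap(g,\infty)$.
\end{proof}

\begin{example}
The prime powers fail condition (2), as $m=2$ and $n=3$ show. The integers with
at most two distinct prime factors satisfy it: for primes $p\mid m$ and
$p'\mid n$, use the chain $m,\ mp^j,\ (pp')^j,\ n(p')^j,\ n$ with $j$ large.
In this set, the sizes $6$ and $35$ have no common multiple.
\end{example}

\subsection{Consecutive sizes and value at risk}

The last example shows that subadditivity in Theorem~\ref{thm:A} and Schur
convexity in Theorem~\ref{thm:B} cannot be dropped, even if the extension is
only required to be law invariant.

\begin{example}\label{ex:var}
Consider $R_n(x)=-x_{k_n:n}$ with $1\le k_n\le n$. These maps are continuous,
law invariant, monotone, cash additive and positively homogeneous. The identity
$R_{dn}\circ\dup_d=R_n$ holds exactly when $d(k_n-1)<k_{dn}\le dk_n$.

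Suppose that $k_{n+1}-k_n\in\{0,1\}$. Put $J_n=nk_n$ if this increment is zero,
and $J_n=(n+1)k_n$ if it is one. In both cases,
\[
 (n+1)(k_n-1)<J_n\le(n+1)k_n,\qquad n(k_{n+1}-1)<J_n\le nk_{n+1}.
\]
Thus \eqref{eq:consecutive} holds for any sequence with increments in $\{0,1\}$
such that $k_{n(n+1)}=J_n$ for all $n\ge2$.

Start with $(k_2,\ldots,k_6)=(1,2,3,3,3)$, for which $k_6=J_2$. Let $n\ge3$, and
suppose that the sequence has been defined up to the index $n(n-1)$, where it
equals $J_{n-1}$. Since $n+1\le n(n-1)$, the number $J_n$ is already determined.
Moreover, $J_{n-1}$ is either $(n-1)k_n$ or $n(k_n-1)$, and so
\[
 nk_n-n\le J_{n-1}\le nk_n\le J_n\le nk_n+n.
\]
Hence $0\le J_n-J_{n-1}\le2n$. The next $2n$ increments can therefore be chosen
in $\{0,1\}$ so that $k_{n(n+1)}=J_n$. By induction we obtain a family satisfying
\eqref{eq:consecutive}. Nevertheless,
\[
 R_2(0,1)=0,\qquad R_4(0,0,1,1)=-1,
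\]
so the family has no extension of any kind.
\end{example}

\begin{thebibliography}{99}

\bibitem{Acerbi}
C.~Acerbi, Spectral measures of risk: a coherent representation of subjective
risk aversion, \emph{J. Banking Finance} \textbf{26} (2002), 1505--1518.

\bibitem{ACJP}
M.~Aichele, I.~Cialenco, D.~Jelito and M.~Pitera, Coherent estimation of risk
measures, arXiv:2510.05809.

\bibitem{ADEH}
P.~Artzner, F.~Delbaen, J.-M.~Eber and D.~Heath, Coherent measures of risk,
\emph{Math. Finance} \textbf{9} (1999), 203--228.

\bibitem{CSS}
G.~Cavagnari, G.~Savar\'e and G.~E.~Sodini, A Lagrangian approach to totally
dissipative evolutions in Wasserstein spaces, arXiv:2305.05211.

\bibitem{CHM}
M.~P.~Connolly, N.~J.~Higham and T.~Mary, Stochastic rounding and its
probabilistic backward error analysis, \emph{SIAM J. Sci. Comput.} \textbf{43}
(2021), A566--A585.

\bibitem{DSS}
P.~Dasgupta, A.~Sen and D.~Starrett, Notes on the measurement of inequality,
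\emph{J. Econom. Theory} \textbf{6} (1973), 180--187.

\bibitem{DF}
P.~Diaconis and D.~Freedman, Finite exchangeable sequences,
\emph{Ann. Probab.} \textbf{8} (1980), 745--764.

\bibitem{FilipovicSvindland}
D.~Filipovi\'c and G.~Svindland, The canonical model space for law-invariant
convex risk measures is $L^1$, \emph{Math. Finance} \textbf{22} (2012), 585--589.

\bibitem{JST}
E.~Jouini, W.~Schachermayer and N.~Touzi, Law invariant risk measures have the
Fatou property, \emph{Adv. Math. Econ.} \textbf{9} (2006), 49--71.

\bibitem{Kania}
T.~Kania, Coherent risk from finite models, arXiv:2602.00784.

\bibitem{LC}
E.~Levin and V.~Chandrasekaran, Any-dimensional polynomial optimization via
de Finetti theorems, arXiv:2507.15632.

\bibitem{RX}
M.~Rahsepar and F.~Xanthos, On the extension property of dilatation monotone
risk measures, arXiv:2002.11865.

\end{thebibliography}
\end{document}
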